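\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\xs}{x_{\setminus s}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\sld}{\mathfrak{sl}_d}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{When Antithetic Particles Give Zero Variance in\\ Markov Interacting Importance Samplers}
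\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Markov interacting importance sampler (MIIS) within Gibbs of Mendes, Scharth and Kohn builds control variates from $N$ weighted particles per update. We ask how small the variance of their estimator can be for fixed $N$, when the target $\pi$ is a positive density on $\R^d$ updated one coordinate at a time. With independent particles the best asymptotic variance is positive for every nonconstant $f$. With antithetic particles it can be zero. Let $d\ge3$, and let each proposal be symmetric about an affine function of the other coordinates, with the mutual slopes of two coordinates having product in $(0,1)$. For almost all such slopes, four particles suffice: if $\pi$ and $f\pi$ are Schwartz functions, there are integrable control variates for which the estimator equals $E_\pi(f)$ exactly. If instead the weights are bounded and the ideal Gibbs sampler has a spectral gap, the infimum of the asymptotic variance is zero for every square integrable $f$. The effect is lost when the centres are the conditional means of a joint Gaussian distribution. For Gaussian targets with exact centres and a fixed bound on the weights, we show that the best variance is still $O(\Var_\pi(f)/N)$, uniformly in the dimension and the covariance matrix. When the proposals are the exact conditionals, our bound is sharp to within a factor $1+2/N$.
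\end{abstract}

\section{Introduction}

This paper studies how far the control variates of \citet{msk} can be improved. Their \emph{Markov interacting importance sampler} (MIIS) within Gibbs replaces each conditional distribution by $N$ weighted particles. The particles supply the next state and an estimate of the conditional expectation of any function $g$. The difference between $g$ and this estimate has mean zero, and serves as a control variate. When conditional expectations are known exactly, a solution of the Poisson equation removes all the asymptotic variance \citep{dk,bzc}. When they are estimated, one expects a remainder of order $1/N$ that grows with the correlation in the target.

That expectation is correct for independent particles. We show that it fails for the antithetic particles that \citet{msk} also propose. Each coordinate then has an antithetic map, which sends a particle to its partner. With bounded weights and a spectral gap for the ideal Gibbs sampler, the only part of $f$ that control variates cannot remove is its projection on the functions invariant under \emph{all} these maps. One map leaves many functions invariant, but several maps together may leave only the constants.

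Our main results concern proposals that are symmetric about an affine function of the other coordinates, such as the Student $t$ proposals in their bivariate example. Under a nondegeneracy condition on the slopes, there are nonconstant invariant functions exactly when the matrix of slopes is symmetrizable. In three or more dimensions almost no matrix is. Under a further Diophantine condition, which almost all slopes satisfy, we construct control variates with which the estimator has no error at all, whenever $\pi$ and $f\pi$ are Schwartz functions. The slopes need have no relation to the target. With two coordinates the same Diophantine condition, imposed at a point where smooth centres meet, forces a positive variance for some $f$.

Centres taken from a joint Gaussian distribution are symmetrizable. Thus, for a Gaussian target, the exact conditional means leave a positive variance that an arbitrarily small error in the centres can remove. We bound this remainder, and the bound involves neither the dimension nor the covariance matrix. This offers an explanation for the large gain from antithetic particles at correlation $0.99$ in Table~1 of \citet{msk}.

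The closest earlier result is Theorem~3.4 of \citet{dj}, which finds the optimal control variate and the variance that remains for a single reversible multi-proposal kernel. In the estimator studied here each of the $d$ kernels has its own control variate, and this freedom makes zero variance possible. \citet{gmw} give information bounds for exact Gibbs samplers, and \citet{pz} limit the spectral gaps of multi-proposal chains. The zero variance methods of \citet{ac} and \citet{ogc} use the gradient of $\log\pi$. \citet{ltd} obtain exact Poisson solutions when an exact transport map to a reference distribution is available. \citet{ht} and \citet{shi} build control variates from density ratios, as we do. To our knowledge, it has not been shown before that density ratios along $d$ fixed reflections can suffice for zero variance on $\R^d$, or that antithetic particles remove the dependence on correlation for all functions of a Gaussian target.

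The proofs borrow several ideas. The lower bound is a Cram\'er--Rao argument in which the reference measure varies, as in \citet{kong}. The upper bound uses the minorization of \citet{alv} and the forward and backward martingales of \citet{lz}. The alternative between orthogonal and special linear groups is known for reflection groups in other settings \citep[Chapter~1]{katz}; see also \citet{adlm}. We prove the version that we need. \citet{meisters} used Diophantine conditions to write derivatives as sums of differences under translations. The Gaussian reflections are the extreme case of the overrelaxation of \citet{adler}, and \citet{amit} applied Hermite expansions to the Gaussian Gibbs sampler.

Our results describe the best possible control variates. Like a solution of the Poisson equation, the exact ones depend on $E_\pi(f)$. Under the weight and gap conditions, any dictionary with dense span approaches our upper bounds, but we do not estimate how large the dictionary must be. Section~\ref{s:ill} gives two illustrations, and the appendix contains the proofs.

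\section{MIIS within Gibbs with antithetic particles}

\subsection{Notation and basic definitions}

The target $\pi$ is a positive Lebesgue density on $\R^d$, with $d\ge2$. We write $\xs$ for $x$ without its coordinate $x_s$, and $\pi_s(x)=\pi(x_s|\xs)$ for the conditional density. The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $L^2_0(\pi)$ is the subspace with mean zero. The operator $E_s$ is conditional expectation under $\pi$ given $\xs$.

For each $s$, let $q_s(x)=q_s(x_s|\xs)$ be a positive proposal density. Let $R_s$ be a measurable involution of $\R^d$ that changes only $x_s$ and preserves the distribution $q_s(\cdot|\xs)$. Two choices matter.
\begin{enumerate}
\item[(i)] In the \emph{antithetic sampler}, $R_s$ replaces $x_s$ by $Q_s^{-1}(1-Q_s(x_s))$, where $Q_s$ is the distribution function of $q_s(\cdot|\xs)$. If the proposal is symmetric about a \emph{centre} $\mu_s(\xs)$, this is the reflection $x_s\mapsto2\mu_s(\xs)-x_s$.
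\item[(ii)] In the \emph{independent sampler}, $R_s$ is the identity.
\end{enumerate}

\subsection{The algorithm}

Fix an integer $n\ge2$. We assume throughout that $X^{(0)}\sim\pi$.

\begin{algorithm}[MIIS within Gibbs]\label{alg}
At iteration $t=1,2,\dots$, set $x=X^{(t-1)}$. For $s=1,\dots,d$,
\begin{enumerate}
\item set $x^1=x$, and obtain $x^2,\dots,x^n$ from $x$ by redrawing coordinate $s$ independently from $q_s(\cdot|\xs)$;
\item set $x^{n+i}=R_s(x^i)$ for $i=1,\dots,n$;
\item form the probability measure $\zeta_s^{(t)}=\sum_{i=1}^{2n}W_i\delta_{x^i}$, with $W_i\propto\pi(x^i)/q_s(x^i)$;
\item replace $x$ by a draw from $\zeta_s^{(t)}$.
\end{enumerate}
Then set $X^{(t)}=x$.
\end{algorithm}

The antithetic sampler has $N=2n$ particles and combines Algorithms~4 and~6 of \citet{msk}. In the independent sampler each particle is listed twice, which has no effect, and we obtain their Algorithm~7 with $N=n$. The label of the retained particle does not affect $\zeta_s^{(t)}$, so we omit it.

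\subsection{Control variates}

Write $\zeta(g)=\int g\,\dd\zeta$. For $\pi$-integrable functions $g=(g_1,\dots,g_d)$, define
\begin{equation}\label{e:est}
\wh E^M(f;g):=\frac1M\sum_{t=1}^M\Big\{f(X^{(t)})-\sum_{s=1}^d\big[g_s(X^{(t)})-\zeta_s^{(t)}(g_s)\big]\Big\}.
\end{equation}
This is the Gibbs estimator in Section~5.3 of \citet{msk}, with their coefficients absorbed into the $g_s$. It is unbiased for $E_\pi(f)$.

\begin{definition}
The best asymptotic variance for $f\in L^2(\pi)$ is
\[
V(f):=\inf_{g\in L^1(\pi)^d}\ \limsup_{M\to\infty}\,M\Var\big(\wh E^M(f;g)\big).
\]
The space of invariant functions is $\cH:=\{h\in L^2(\pi):h\circ R_s=h\text{ a.e.\ for all }s\}$.
\end{definition}

\section{Bounds on the best variance}

This section shows that $\cH$ governs $V(f)$. Define
\[
\cE(h):=\sum_{s=1}^d\|h-E_sh\|^2,\qquad
\cE_q(h):=\sum_{s=1}^dE_\pi\big(\Var_{q_s(\cdot|\xs)}(h)\big).
\]
The two forms agree when $q_s=\pi_s$ for all $s$.

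\subsection{Lower bound}

\begin{theorem}\label{t:lower}
Let $f\in L^2(\pi)$, and let $h\in\cH$ be nonconstant. For all $g\in L^1(\pi)^d$ and $M\ge1$,
\[
\Var\big(\wh E^M(f;g)\big)\ge\frac{\Cov_\pi(f,h)^2}{\Var_\pi(h)+M(n-1)\cE_q(h)}.
\]
Moreover, $V(f)>0$ if $f$ is correlated with some element of $\cH$.
\end{theorem}

For the independent sampler $\cH=L^2(\pi)$. Hence $V(f)>0$ for every nonconstant $f$, whatever the proposals and the number of particles.

\subsection{Upper bound}

\begin{assumption}\label{a:mix}
There are finite constants $C$ and $K$ such that
\begin{enumerate}
\item[(i)] $\pi_s(x)\le Cq_s(x)$ for all $s$ and $x$;
\item[(ii)] $\Var_\pi(h)\le K\cE(h)$ for all $h\in L^2(\pi)$.
\end{enumerate}
\end{assumption}

Part~(i) is the weight condition of \citet{msk}. Part~(ii) says that the ideal random scan Gibbs sampler has a spectral gap. The value of $K$ does not enter our bounds. Put
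\[
\lambda:=\frac{2C-1}{2C+n-2},\qquad
c_n:=\frac{(2C-1)(1+\lambda)}{n-1},\qquad
D(f):=\sup_{h}\frac{\Cov_\pi(f,h)^2}{\cE(h)}.
\]
The supremum is over nonconstant $h\in\cH$, and is zero if there are none.

\begin{theorem}\label{t:upper}
Suppose Assumption~\ref{a:mix} holds. Let $f\in L^2(\pi)$, let $\mathcal G$ be a dense subspace of $L^2(\pi)$, and let $\varepsilon>0$. There is $g\in\mathcal G^d$ such that
\[
M\Var\big(\wh E^M(f;g)\big)\le c_nD(f)+\varepsilon\qquad\text{for all }M\ge1.
\]
\end{theorem}

The two theorems immediately give the following.

\begin{corollary}\label{c:crit}
Suppose Assumption~\ref{a:mix} holds and $f\in L^2(\pi)$. Then $V(f)=0$ if and only if $f$ is uncorrelated with every element of $\cH$. If $q_s=\pi_s$ for all $s$, then
\[
\frac{D(f)}{n-1}\le V(f)\le\Big(1+\frac1n\Big)\frac{D(f)}{n-1}.
\]
\end{corollary}

\section{Estimation with zero variance}

This section concerns the antithetic sampler. For $r\in(0,1)$, let $z$ be the complex number with $|z|=1$, $\operatorname{Re}z=2r-1$ and $\operatorname{Im}z>0$. We call $r$ \emph{nonresonant} if $z$ is not a root of unity. We call it \emph{Diophantine} if there are $c,\tau>0$ such that
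\begin{equation}\label{e:dio}
|z^k-1|\ge ck^{-\tau}\qquad\text{for all }k\ge1.
\end{equation}
Almost every $r$ is Diophantine. So is every rational $r$ other than $1/4$, $1/2$ and $3/4$. Indeed, $z+1/z=4r-2$ is then rational but not an integer, so $z$ is algebraic and not a root of unity. Every such $z$ satisfies \eqref{e:dio}, by the lower bound for linear forms in logarithms \citep[Theorem~3.1]{baker}.

\subsection{Affine centres}

\begin{assumption}\label{a:aff}
\leavevmode
\begin{enumerate}
\item[(i)] Each $q_s(\cdot|\xs)$ is symmetric about $\mu_s(\xs)=b_s-\sum_{t\ne s}a_{st}x_t$. The matrix $A=(a_{st})$, with $a_{ss}:=1$, is invertible.
\item[(ii)] The directed graph of the nonzero entries of $A$ is strongly connected, and $a_{12}a_{21}$ lies in $(0,1)$ and is nonresonant.
\end{enumerate}
\end{assumption}

The shape and scale of the proposals may depend on $\xs$ in any way, and any pair of coordinates may take the place of $1$ and $2$. If the centres are linear regressions under some nondegenerate distribution, then $a_{12}a_{21}$ is a squared partial correlation, and so lies in $[0,1)$.

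We call $A$ \emph{symmetrizable} if $\Delta A$ is symmetric for some invertible diagonal matrix $\Delta$. This holds when the centres are the conditional means of a Gaussian distribution with precision matrix $\Lambda$, because then $a_{st}=\Lambda_{st}/\Lambda_{ss}$. It also holds when $d=2$ and $a_{12}a_{21}\ne0$. It fails whenever
\begin{equation}\label{e:cycle}
a_{12}a_{23}a_{31}\ne a_{21}a_{32}a_{13}.
\end{equation}

\begin{theorem}[Dichotomy]\label{t:dich}
\leavevmode
\begin{enumerate}
\item[(i)] If Assumption~\ref{a:aff}(i) holds and $A$ is symmetrizable, then $V(f)>0$ for some bounded $f$.
\item[(ii)] If Assumption~\ref{a:aff} holds and $A$ is not symmetrizable, then $\cH$ contains only constants. If Assumption~\ref{a:mix} also holds, then $V(f)=0$ for every $f\in L^2(\pi)$ and every even $N\ge4$.
\end{enumerate}
\end{theorem}

For smooth problems the infimum is attained, without Assumption~\ref{a:mix}. Recall that a Schwartz function is a smooth function whose derivatives of all orders, including order zero, decay faster than any power.

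\begin{theorem}[Exact estimation]\label{t:exact}
Suppose that Assumption~\ref{a:aff} holds, $A$ is not symmetrizable, and $a_{12}a_{21}$ is Diophantine.
\begin{enumerate}
\item[(i)] If $\pi$ and $f\pi$ are Schwartz functions, there is $g\in L^1(\pi)^d$ such that, with probability one,
\[
\wh E^M(f;g)=E_\pi(f)\qquad\text{for all }M\ge1.
\]
The same $g$ works for every even $N\ge4$.
\item[(ii)] Let $\pi$ be Gaussian with precision matrix $\Lambda$, where $\Lambda_{12}\ne0$, and let $f$ be a polynomial. If $A$ lies in a neighbourhood of $(\Lambda_{st}/\Lambda_{ss})$ that depends only on $\Lambda$, then $g$ can be taken in $L^2(\pi)^d$.
\end{enumerate}
\end{theorem}

The reason is that if $\pi g_s$ is odd under $R_s$, the two members of each antithetic pair cancel in $\zeta_s^{(t)}(g_s)$. The proof writes $(f-E_\pi(f))\pi$ as a sum of $d$ functions, each odd under one of the reflections.

\begin{remark}
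For $d\ge3$, the conditions on $A$ in Theorems~\ref{t:dich}(ii) and~\ref{t:exact}(i) hold for Lebesgue almost all off-diagonal entries with $0<a_{12}a_{21}<1$. They do not conflict with bounded weights. If any proposals $q_s$ satisfy Assumption~\ref{a:mix}(i), and $R_s$ is the reflection about a chosen centre, then $(q_s+q_s\circ R_s)/2$ is symmetric about that centre and satisfies the assumption with constant $2C$.
\end{remark}

\subsection{Two coordinates}

Theorem~\ref{t:exact} can apply only when $d\ge3$. The next result shows that the obstruction for $d=2$ extends to nonlinear centres.

\begin{theorem}\label{t:two}
Let $d=2$, and let the proposals be symmetric about $C^\infty$ centres $\mu_1(x_2)$ and $\mu_2(x_1)$. Suppose that at some point $x^*$ we have $x_1^*=\mu_1(x_2^*)$ and $x_2^*=\mu_2(x_1^*)$, and that $\mu_1'(x_2^*)\mu_2'(x_1^*)$ lies in $(0,1)$ and is Diophantine. Then $V(f)>0$ for the indicator $f$ of some bounded set.
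\end{theorem}

\section{Gaussian targets with exact centres}

Let $\pi$ be Gaussian with mean $m$ and precision matrix $\Lambda$. Let $\delta$ be the smallest eigenvalue of the matrix $(\Lambda_{st}/\sqrt{\Lambda_{ss}\Lambda_{tt}})$. A small $\delta$ means strong correlation and a slow Gibbs sampler.

\begin{theorem}\label{t:gauss}
\leavevmode
\begin{enumerate}
\item[(i)] Consider the antithetic sampler, with proposals that are symmetric about the conditional means and satisfy Assumption~\ref{a:mix}(i). For every $d$ and $\Lambda$,
\[
V(f)\le c_n\Var_\pi(f)\qquad\text{for all }f\in L^2(\pi).
\]
If $q_s=\pi_s$ for all $s$, then, with the supremum taken over nonconstant $f\in L^2(\pi)$,
\[
\frac2{N-2}\le\sup_f\frac{V(f)}{\Var_\pi(f)}\le\Big(1+\frac2N\Big)\frac2{N-2}.
\]
\item[(ii)] Consider the independent sampler, with proposal variances at most $\beta$ times the conditional variances. There is a nonconstant linear $f$ with
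\[
V(f)\ge\frac{\Var_\pi(f)}{\beta(N-1)\delta}.
\]
\end{enumerate}
\end{theorem}

\section{Illustrations}\label{s:ill}

\subsection{A bivariate normal distribution}

Section~6.1.1 of \citet{msk} uses a standard bivariate normal target with correlation $\rho$, and $N=50$. The proposals are Student $t$ with five degrees of freedom, matched to the conditional mean and variance. The ratio $\pi_s/q_s$ is largest at $\sqrt3$ standard deviations from the centre, which gives $C<1.46$.

Take $f(x)=x_1^2$ and $\rho\ne0$. Put $r_1=x_1-\rho x_2$, $r_2=x_2-\rho x_1$, $\sigma^2=1-\rho^2$ and $\alpha=(1+\rho^2)/(2\rho\sigma^2)$. The functions
\[
g_1=\frac{r_1^2-\sigma^2}{2\sigma^2}+\alpha r_1x_2,\qquad
g_2=\frac{r_2^2-\sigma^2}{2\sigma^2}+\Big(\alpha-\frac1\rho\Big)r_2x_1
\]
add up to $f-1$. The second term of each grows as $\rho\to1$, but antithetic pairs cancel it. The first has variance $1/2$. Lemma~\ref{l:var} in the appendix gives $V(f)\le c_{25}<0.086$. Theorem~\ref{t:lower} with $h=x\T\Lambda x$, for which $\Cov_\pi(f,h)=2$ and $\cE_q(h)=16$, gives $V(f)\ge1/96$. Both bounds are free of $\rho$.

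For independent particles, take $h=x_1x_2$, so that $\Cov_\pi(f,h)=2\rho$ and $\cE_q(h)=2\sigma^2$. Then $V(f)\ge2\rho^2/(49\sigma^2)$, which exceeds $2$ at $\rho=0.99$. The plain Gibbs average has asymptotic variance $2(1+\rho^4)/(1-\rho^4)\approx99.5$ there. The best relative variance is therefore below $0.001$ with antithetic particles and above $0.020$ with independent ones. Relative to its Gibbs column, Table~1 of \citet{msk} reports about $0.001$ and $0.014$. The second figure is somewhat below our bound. It is a simulation estimate with coefficients fitted on the same run, whereas the bound is for fixed coefficients, and we have not tried to reproduce it.

\subsection{A trivariate normal distribution}

Let $\pi$ be normal on $\R^3$ with mean zero, unit variances and correlations $1/2$, and let $f(x)=x_1^2$. Use antithetic normal proposals with variance $2/3$ and centres
\[
\mu_1=\frac{x_2+x_3}3,\qquad\mu_2=\frac{x_1+x_3}3,\qquad\mu_3=\frac{x_1+x_2}3+\varepsilon x_1.
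\]
For $\varepsilon=0$ these are the exact conditionals. Theorem~\ref{t:lower} with $h=x\T\Lambda x$ gives $V(f)\ge2/(3(n-1))$. For every sufficiently small $\varepsilon\ne0$, Theorem~\ref{t:exact}(ii) applies, because $a_{12}a_{21}=1/9$ is Diophantine and \eqref{e:cycle} holds. There are then square integrable control variates for which the estimator equals $1$ exactly.

These control variates are large when $\varepsilon$ is small. They add up to $f-1$, each $\pi g_s$ is odd under $R_s$, and $h$ is invariant under $R_1$ and $R_2$. Hence $2=\Cov_\pi(f,h)=\frac12\langle g_3,h-h\circ R_3\rangle$. With $r=x_3-(x_1+x_2)/3$ we have $h-h\circ R_3=6\varepsilon x_1(r-\varepsilon x_1)$, and so
\[
\|g_3\|\ge\frac2{|\varepsilon|\sqrt{6+27\varepsilon^2}}.
\]

\appendix
\section{Proofs}

\subsection{A single update}

Fix $s$. Let $X\sim\pi$ be the state before an update of coordinate $s$, let $\zeta$ be the weighted measure, and let $X'$ be the new state. Let $P_s$ be the transition kernel. Write $w=\pi_s/q_s$ and $\overline\phi=(\phi+\phi\circ R_s)/2$. Since $R_s$ preserves $q_s(\cdot|\xs)$, the orthogonal projection of $L^2(\pi)$ on the $R_s$-invariant functions is
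\[
\Pi_sg=\overline{wg}/\overline w.
\]
Functions of $\xs$ are $R_s$-invariant, so $E_s\Pi_s=\Pi_sE_s=E_s$. Part~(i) of the next lemma is contained in Theorem~3 of \citet{msk}.

\begin{lemma}\label{l:step}
\leavevmode
\begin{enumerate}
\item[(i)] Given $\zeta$, the states $X$ and $X'$ are independent with law $\zeta$. Hence $P_s$ is self-adjoint on $L^2(\pi)$, and $\langle g,P_sg\rangle=\E[\zeta(g)^2]$.
\item[(ii)] $P_s\Pi_s=P_s$ and $P_sE_s=E_sP_s=E_s$.
\item[(iii)] Under Assumption~\ref{a:mix}(i), $0\le P_s\le\lambda$ on $\ker E_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i): Given $\xs$, the particles $x^1,\dots,x^n$ have density $w(x^1)$ with respect to the $n$-fold product $\nu$ of the proposal. Both $\nu$ and $\zeta$ are unchanged if we permute these particles or replace one of them by its partner. Hence, for bounded $\phi$ and $\Psi$,
\[
\E[\phi(X)\Psi(\zeta)|\xs]
=\int\frac1{2n}\sum_{i=1}^{2n}(w\phi)(x^i)\,\Psi(\zeta)\,\dd\nu
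=\int\frac1{2n}\sum_{i=1}^{2n}w(x^i)\,\zeta(\phi)\Psi(\zeta)\,\dd\nu.
\]
The first equality, applied to $1$ and $\zeta(\phi)\Psi(\zeta)$ in place of $\phi$ and $\Psi(\zeta)$, identifies the last integral as $\E[\zeta(\phi)\Psi(\zeta)|\xs]$. Thus $X$ has law $\zeta$ given $\zeta$. By construction, $X'$ has law $\zeta$ given $(X,\zeta)$.

Part (ii): We have $\zeta(g)=\sum_{i\le n}\overline{wg}(x^i)/\sum_{i\le n}\overline w(x^i)=\zeta(\Pi_sg)$. The update keeps $\xs$, so $P_sE_s=E_s$. Taking adjoints gives $E_sP_s=E_s$.

Part (iii): The function $\overline w$ is at most $C$ and has mean one under the proposal. For $\phi\ge0$, drop the first pair from the numerator of $\zeta(\phi)$ and use Jensen's inequality:
\[
P_s\phi(x)\ge(n-1)\,\E\Big[\frac{\overline{w\phi}(x^2)}{2C+\sum_{i=3}^n\overline w(x^i)}\,\Big|\,\xs\Big]
\ge\frac{n-1}{2C+n-2}\,E_s\phi(x).
\]
So $P_s=(1-\lambda)E_s+\lambda P'$ for a Markov kernel $P'$. This kernel preserves $\pi$ and is therefore a contraction on $L^2(\pi)$. Positivity follows from (i).
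\end{proof}

\subsection{Bounds on the best variance}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
First let $h$ be bounded, and subtract its mean. The $R_s$ generate a countable group and preserve null sets, so we may take $h$ invariant everywhere. Let $h_s(\xs)$ be the mean of $h$ under $q_s(\cdot|\xs)$. For small $|\eta|$, define
\[
\pi^\eta=(1+\eta h)\pi,\qquad q_s^\eta=\frac{1+\eta h}{1+\eta h_s}\,q_s.
\]
Since $h$ is invariant, $R_s$ preserves $q_s^\eta(\cdot|\xs)$. Run Algorithm~\ref{alg} with $\pi^\eta$, $q^\eta_s$ and the same $R_s$. The ratio $\pi^\eta/q_s^\eta$ differs from $\pi/q_s$ by a factor that depends only on $\xs$. The normalized weights, and hence the estimator \eqref{e:est}, are therefore the same functions of the run for all $\eta$. The likelihood ratio of the run with respect to $\eta=0$ is
\[
\big(1+\eta h(X^{(0)})\big)\prod\frac{1+\eta h(x^i)}{1+\eta h_s(\xs)},
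\]
where the product is over all $Md$ updates and $i=2,\dots,n$.

By Lemma~\ref{l:step}(i), the estimator has mean $E_{\pi^\eta}(f)=E_\pi(f)+\eta\Cov_\pi(f,h)$. It is integrable, and the likelihood ratio has a bounded derivative in $\eta$. Differentiating at zero gives $\E[\wh E^M(f;g)\,S]=\Cov_\pi(f,h)$, where
\[
S=h(X^{(0)})+\sum\big(h(x^i)-h_s(\xs)\big).
\]
The terms of $S$ are martingale differences, so $\E S=0$ and $\E S^2=\Var_\pi(h)+M(n-1)\cE_q(h)$. The Cauchy--Schwarz inequality gives the bound.

For general $h$, apply the bound to $\max(-k,\min(h,k))\in\cH$ and let $k\to\infty$. Truncation increases neither $\Var_\pi$ nor $\cE_q$, and the covariances converge. If $\Cov_\pi(f,h)\ne0$, the same holds for some truncation, which has finite $\cE_q$. Hence $V(f)>0$.
\end{proof}

We prove Theorem~\ref{t:upper} from two lemmas.

\begin{lemma}\label{l:var}
Suppose Assumption~\ref{a:mix}(i) holds. Let $g_s\in L^2(\pi)$ satisfy $E_sg_s=0$ and $\sum_sg_s=f-E_\pi(f)$. Then $M\Var(\wh E^M(f;g))\le c_n\sum_s\|\Pi_sg_s\|^2$ for all $M$.
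\end{lemma}

\begin{proof}
Number the updates $j=1,\dots,Md$. Update $j$ acts on coordinate $s=s(j)$ and leads from $X_{j-1}$ through $\zeta_j$ to $X_j$. By hypothesis,
\[
M\big(\wh E^M(f;g)-E_\pi(f)\big)=\sum_j\zeta_j(g_{s(j)}).
\]
By Lemma~\ref{l:step}(iii), we may define $u_s=(I-P_s)^{-1}g_s\in\ker E_s$ and $v_s=P_su_s$. Put
\begin{align*}
F_j&=[\zeta_j(u_s)-v_s(X_{j-1})]+[v_s(X_j)-\zeta_j(v_s)],\\
B_j&=[\zeta_j(u_s)-v_s(X_j)]+[v_s(X_{j-1})-\zeta_j(v_s)].
\end{align*}
Then $F_j+B_j=2\zeta_j(g_s)$. The brackets in the $F_j$ are martingale differences for the Markov chain $X_0,\zeta_1,X_1,\zeta_2,\dots$. By Lemma~\ref{l:step}(i), those in the $B_j$ are martingale differences for the reversed chain. Thus each of the two sequences is orthogonal, and
\[
\E F_j^2=\E B_j^2=\langle u_s,(P_s-P_s^2)u_s\rangle+\langle u_s,(P_s^2-P_s^3)u_s\rangle=\langle g_s,\varphi(P_s)g_s\rangle,
\]
where $\varphi(p)=p(1+p)/(1-p)$. Now $P_s$ annihilates $g_s-\Pi_sg_s$, and $\Pi_sg_s\in\ker E_s$. So the last expression is at most $\varphi(\lambda)\|\Pi_sg_s\|^2=c_n\|\Pi_sg_s\|^2$. The triangle inequality for $\frac12\sum_jF_j+\frac12\sum_jB_j$ completes the proof.
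\end{proof}

\begin{lemma}\label{l:cont}
Suppose Assumption~\ref{a:mix} holds. There is $C'<\infty$ such that, for all $M$ and all $g,g'\in L^2(\pi)^d$,
\[
M\Var\big(\wh E^M(f;g)-\wh E^M(f;g')\big)\le C'\sum_s\|g_s-g_s'\|^2.
\]
\end{lemma}

\begin{proof}
For $\phi_0\in L_0^2(\pi)$, put $\phi_s=P_s\phi_{s-1}$ and $\epsilon_s=\|(I-E_s)\phi_{s-1}\|$. Lemma~\ref{l:step} gives
\[
\|\phi_s-\phi_{s-1}\|\le\epsilon_s,\qquad\|\phi_{s-1}\|^2-\|\phi_s\|^2\ge(1-\lambda^2)\epsilon_s^2.
\]
Hence $\|(I-E_s)\phi_0\|\le\sum_r\epsilon_r$ for each $s$, and
\[
\|\phi_0\|^2\le K\cE(\phi_0)\le Kd^2\sum_r\epsilon_r^2\le\frac{Kd^2}{1-\lambda^2}\big(\|\phi_0\|^2-\|\phi_d\|^2\big).
\]
So $P_d\cdots P_1$ has norm $\varrho<1$ on $L_0^2(\pi)$, and so does its adjoint, the kernel of one iteration. The difference of the two estimators is $M^{-1}\sum_tU_t$, where $U_t$ is a centred function of iteration $t$ with $(\E U_t^2)^{1/2}\le2\sum_s\|g_s-g_s'\|$. The Markov property gives $|\E U_tU_{t+k}|\le\varrho^{k-1}\E U_t^2$ for $k\ge1$. Summing the covariances proves the lemma.
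\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $\cL=\sum_s(I-E_s)$, so that $\cE(h)=\langle h,\cL h\rangle$ and $1/K\le\cL\le d$ on $L_0^2(\pi)$. By the Riesz representation theorem on $\cH\cap L_0^2(\pi)$, there is $h_*$ in this space with
\[
\Cov_\pi(f,h)=\langle\cL h_*,h\rangle\quad\text{for all }h\in\cH,\qquad D(f)=\cE(h_*).
\]
Thus $f-E_\pi(f)-\cL h_*$ is orthogonal to $\cH$. Since $\cH$ is the intersection of the ranges of the $\Pi_s$, its orthogonal complement is the closure of $\sum_s\ker\Pi_s$. We may therefore write
\[
f-E_\pi(f)=\cL h_*+\sum_so_s+e,
\]
with $o_s\in\ker\Pi_s\subset\ker E_s$ and with $e\in L_0^2(\pi)$ as small as we please. Set $g_s=(I-E_s)(h_*+\cL^{-1}e)+o_s$. These functions satisfy the hypotheses of Lemma~\ref{l:var}, and
\[
\Big(\sum_s\|\Pi_sg_s\|^2\Big)^{1/2}\le\cE(h_*+\cL^{-1}e)^{1/2}\le D(f)^{1/2}+K^{1/2}\|e\|.
\]
This proves the theorem for $\mathcal G=L^2(\pi)$. Lemma~\ref{l:cont} extends it to any dense subspace.
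\end{proof}

\subsection{The group generated by the reflections}

Suppose Assumption~\ref{a:aff} holds, and move the origin to $A^{-1}b$. Let $a_s\T$ be row $s$ of $A$ and $e_s$ the $s$th unit vector. Then
\[
R_s=I-2e_sa_s\T.
\]
Let $\Gamma$ be the group generated by these matrices, and let $T=R_1R_2$.

Since $a_{12}a_{21}\ne1$, the space $\R^d$ is the direct sum of the plane spanned by $e_1,e_2$ and the subspace $\ker a_1\T\cap\ker a_2\T$. The map $T$ is the identity on the second summand. On the plane it has determinant $1$ and trace $4a_{12}a_{21}-2$. Its eigenvalues there are $z=e^{i\theta}$ and $\bar z$, where $z$ corresponds to $r=a_{12}a_{21}$. Define
\[
Y_0=\frac{T-T^{-1}}{2\sin\theta}.
\]
This matrix has eigenvalues $\pm i$ on the plane and vanishes on the second summand. Thus $e^{tY_0}$ depends only on $e^{it}$, and $T=e^{\theta Y_0}$. By nonresonance, every $e^{tY_0}$ lies in the closure of $\Gamma$.

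Let $\fg$ be the span of the matrices $\gamma Y_0\gamma^{-1}$, $\gamma\in\Gamma$. It is contained in the space $\sld$ of real matrices with trace zero. It is invariant under conjugation by the closure of $\Gamma$, and so by $\gamma e^{tY_0}\gamma^{-1}$. Differentiating in $t$ shows that $\fg$ is closed under commutators.

\begin{lemma}\label{l:lie}
If $A$ is not symmetrizable, then $\fg=\sld$.
\end{lemma}

\begin{proof}
We have $d\ge3$, since $A$ would otherwise be symmetrizable.

We first show that $\Gamma$ acts irreducibly. A nonzero invariant subspace contains some $x$ with $a_s\T x\ne0$ for some $s$, because $A$ is invertible. It then contains $e_s$, which is a multiple of $x-R_sx$. In the same way it contains $e_t$ whenever $a_{ts}\ne0$. By strong connectivity it is $\R^d$.

Next we show that $\fg$ acts irreducibly. Let $U$ be a minimal nonzero $\fg$-invariant subspace. The subspaces $\gamma U$ are $\fg$-invariant and span $\R^d$. If they were lines, $Y_0$ would have only real eigenvalues. So $\dim U\ge2$, and $U\cap R_sU\supset U\cap\ker a_s\T\ne\{0\}$. Minimality gives $R_sU=U$ for all $s$, and hence $U=\R^d$.

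Choose a basis consisting of $e_1$ and a basis of $\ker a_1\T$, so that $R_1=\diag(-1,I)$. Conjugation by $R_1$ splits $\fg$ into a space of block diagonal matrices $\diag(c,B)$, with $c=-\tr B$, and a space of matrices
\[
p(u,\phi)=\begin{pmatrix}0&\phi\T\\u&0\end{pmatrix},\qquad(u,\phi)\in S\subset\R^{d-1}\times\R^{d-1}.
\]
The commutators are
\begin{align}
[p(u,\phi),p(v,\psi)]&=\diag\big(\phi\T v-\psi\T u,\ u\psi\T-v\phi\T\big),\label{e:pp}\\
[\diag(c,B),p(u,\phi)]&=p\big((B-cI)u,\ -(B-cI)\T\phi\big).\label{e:kp}
\end{align}
Let $S_1$ be the projection of $S$ on the first factor. By \eqref{e:kp}, $\R e_1\oplus S_1$ is $\fg$-invariant, so $S_1=\R^{d-1}$. The transposed matrices also act irreducibly, so $S$ projects onto the second factor as well. There are two cases.

\emph{Case 1: $(0,\phi)\in S$ for some $\phi\ne0$.} Choose $(u,\chi)\in S$ with $\phi\T u=1$. By \eqref{e:pp}, $\diag(1,-u\phi\T)\in\fg$. For any $(v,\psi)\in S$, \eqref{e:kp} then gives
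\[
\big(-v-(\phi\T v)u,\ \psi+(u\T\psi)\phi\big)\in S.
\]
Adding $(v,\psi)+(\phi\T v)(u,\chi)-(u\T\psi)(0,\phi)$ shows that $(0,2\psi+(\phi\T v)\chi)\in S$. The choice $(v,\psi)=(u,\chi)$ gives $(0,\chi)\in S$, and therefore $(0,\psi)\in S$ for every $\psi$. So $S$ is the whole product. By \eqref{e:pp}, $\fg$ also contains every block diagonal matrix with trace zero. Hence $\fg=\sld$.

\emph{Case 2: there is no such $\phi$.} Then $S=\{(u,Ju)\}$ for an invertible matrix $J$. For $\diag(c,B)\in\fg$, \eqref{e:kp} gives $J(B-cI)=-(B-cI)\T J$. Hence $0=\tr(B-cI)=-dc$, so that $c=0$ and $JB=-B\T J$. The first entry in \eqref{e:pp} must then vanish, which means that $J$ is symmetric. The nondegenerate symmetric form $\Omega=\diag(-1,J)$ therefore satisfies
\begin{equation}\label{e:skew}
\Omega Y+Y\T\Omega=0\qquad\text{for all }Y\in\fg.
\end{equation}
Return to the standard basis, and keep the name $\Omega$ for the matrix of this form. Since $R_s\fg R_s=\fg$, the matrix $R_s\T\Omega R_s-\Omega$ also satisfies \eqref{e:skew}, so its kernel is $\fg$-invariant. Its rank is at most $2<d$, and irreducibility forces it to vanish. For $x\in\ker a_s\T$ we obtain $e_s\T\Omega x=(R_se_s)\T\Omega R_sx=-e_s\T\Omega x$. Thus row $s$ of $\Omega$ is a multiple of $a_s\T$. So $\Omega=\Delta A$ with $\Delta$ diagonal and invertible, contrary to the hypothesis.
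\end{proof}

We record a consequence. The span of the $\gamma Y_0\gamma^{-1}$ over words $\gamma$ of length at most $\ell$ in the $R_s$ grows strictly with $\ell$ until it equals $\fg$. So $\sld$ has a basis $Y_j=\gamma_jY_0\gamma_j^{-1}$, $j=1,\dots,d^2-1$, with words $\gamma_j$ of length at most $d^2$. For $x\ne0$ the vectors $Y_jx$ span $\R^d$, so $G(x)=\sum_j(Y_jx)(Y_jx)\T$ is invertible. For a smooth vector field $\Phi$, put
\begin{equation}\label{e:uj}
u_j(x)=(Y_jx)\T G(x)^{-1}\Phi(x),\qquad x\ne0.
\end{equation}
Then $\Phi(x)=\sum_ju_j(x)Y_jx$. Since $\tr Y_j=0$,
\begin{equation}\label{e:div}
\dv\Phi=\sum_jL_ju_j\quad\text{on }\R^d\setminus\{0\},\qquad
\text{where }L_ju(x):=\frac{\dd}{\dd t}u(e^{tY_j}x)\Big|_{t=0}.
\end{equation}

\subsection{Estimation with zero variance}

\begin{proof}[Proof of Theorem~\ref{t:dich}]
Move the origin to $A^{-1}b$.

Part (i): Let $\Omega=\Delta A$ be symmetric. Then $R_s=I-2e_se_s\T\Omega/\Omega_{ss}$ preserves $x\T\Omega x$. The function $f(x)=\arctan(x\T\Omega x)$ is bounded, nonconstant and invariant. Theorem~\ref{t:lower} gives $V(f)>0$.

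Part (ii): By truncation it suffices to show that a bounded $h\in\cH$ is constant. For smooth $u$ with compact support, $\gamma\mapsto\int h(x)u(\gamma x)\,\dd x$ is a continuous function of the invertible matrix $\gamma$. It is constant on $\Gamma$, whose elements preserve $h$ and Lebesgue measure. It is therefore constant on the closure of $\Gamma$, which contains every $e^{tY_j}$. Differentiating gives $\int hL_ju\,\dd x=0$. By \eqref{e:div}, $\int h\dv\Phi\,\dd x=0$ for every smooth $\Phi$ with compact support in $\R^d\setminus\{0\}$. This set is connected, so $h$ is constant almost everywhere. The last claim follows from Corollary~\ref{c:crit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Move the origin to $A^{-1}b$, and fix a Euclidean norm $|\cdot|$. For $\alpha\ge0$, let $\mathcal S_\alpha$ be the space of smooth functions whose derivatives of all orders, including zero, are $O((1+|x|)^{-k}e^{-\alpha|x|^2})$ for every $k$. Put
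\[
\omega_\alpha(x)=|x|^{-1}(1+|x|)^{-d}e^{-\alpha|x|^2}.
\]
Let $F=(f-E_\pi(f))\pi$, which has integral zero, and suppose that $F\in\mathcal S_\alpha$. In part (i) this holds with $\alpha=0$.

\emph{Step 1: $F$ is a divergence.} For $x\ne0$ let $\Phi_0(x)=-x\int_1^\infty t^{d-1}F(tx)\,\dd t$. Then
\[
\dv\Phi_0(x)=-\int_1^\infty\frac{\dd}{\dd t}\big(t^dF(tx)\big)\,\dd t=F(x).
\]
Let $\chi$ be smooth, compactly supported and equal to one on the unit ball. Differentiation under the integral shows that $(1-\chi)\Phi_0$ has components in $\mathcal S_\alpha$. The function $F-\dv((1-\chi)\Phi_0)$ is smooth, has compact support and has integral zero. It is therefore the divergence of a smooth field with compact support, by the Poincar\'e lemma for compact supports. Adding the two fields gives $F=\dv\Phi$, where $\Phi$ has components in $\mathcal S_\alpha$.

Define $u_j$ by \eqref{e:uj}, so that $F=\sum_jL_ju_j$ away from the origin. Each $u_j$ is a finite sum of terms $\phi\psi$, where $\phi$ is smooth on $\R^d\setminus\{0\}$ and homogeneous of degree $-1$, and $\psi\in\mathcal S_\alpha$. The operator $L_j$ preserves this class. Hence $L_j^mu_j=O(\omega_\alpha)$ on $\R^d\setminus\{0\}$ for every $m\ge0$.

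\emph{Step 2: each derivative is a difference.} For $x\ne0$, expand the smooth periodic function $t\mapsto u_j(e^{tY_j}x)$ as $\sum_{k\in\mathbb Z}u_{j,k}(x)e^{ikt}$. Let $T_j=\gamma_jT\gamma_j^{-1}=e^{\theta Y_j}$. Then $u_{j,k}\circ T_j=z^ku_{j,k}$ and $L_ju_j=\sum_kik\,u_{j,k}$. Integrating by parts $m$ times in $t$ gives
\[
|u_{j,k}(x)|\le C_m|k|^{-m}\max_t\omega_\alpha(e^{tY_j}x),\qquad k\ne0.
\]
Take $m>\tau+2$, with $\tau$ as in \eqref{e:dio}. The series
\[
v_j=\sum_{k\ne0}\frac{ik}{1-z^k}\,u_{j,k}
\]
converges absolutely. Its sum is real, because the terms for $k$ and $-k$ are conjugate. It satisfies
\[
v_j-v_j\circ T_j=L_ju_j,\qquad v_j(x)=O\big(\max_t\omega_\alpha(e^{tY_j}x)\big).
\]

\emph{Step 3: each difference is a sum of odd functions.} Write $T_j=R_{s_1}\cdots R_{s_\ell}$ with $\ell\le2d^2+2$. Put $v_{j,0}=v_j$ and $v_{j,k}=v_{j,k-1}\circ R_{s_k}$. Then
\[
v_j-v_j\circ T_j=\sum_{k=1}^\ell\big(v_{j,k-1}-v_{j,k-1}\circ R_{s_k}\big),
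\]
and term $k$ is odd under $R_{s_k}$. Collecting the terms that belong to each reflection gives
\begin{equation}\label{e:odd}
F=\sum_{s=1}^d\psi_s,\qquad\psi_s\circ R_s=-\psi_s\qquad\text{on }\R^d\setminus\{0\}.
\end{equation}
Let $\kappa$ be the minimum of $|\gamma e^{tY_0}\gamma'x|$ over $|x|=1$, all $t$, and all words $\gamma,\gamma'$ of length at most $3d^2+2$. It is positive by compactness. Since $\omega_\alpha$ decreases with $|x|$, we have $\psi_s=O(\omega_{\kappa^2\alpha})$.

\emph{Step 4: the control variates.} Put $g_s=\psi_s/\pi$. These are $\pi$-integrable, because $\omega_0$ is Lebesgue integrable. The proposals are symmetric, so $q_s\circ R_s=q_s$. Therefore $\zeta_s^{(t)}(g_s)$ is a multiple of
\[
\sum_{i=1}^n\frac{\psi_s(x^i)+\psi_s(R_sx^i)}{q_s(x^i)}=0.
\]
By \eqref{e:odd}, $f-\sum_sg_s=E_\pi(f)$ away from the origin, and with probability one no particle is at the origin. Every summand in \eqref{e:est} thus equals $E_\pi(f)$, which proves part (i).

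For part (ii), use the norm $|x|^2=x\T\Lambda x$. Then $\pi(x)\propto\exp(-|x-m_0|^2/2)$ for some $m_0$, and $F\in\mathcal S_\alpha$ with $\alpha=2/5$. Hence
\[
g_s^2\pi=\psi_s^2/\pi=O\Big(|x|^{-2}\exp\big(-\tfrac45\kappa^2|x|^2+\tfrac12|x-m_0|^2\big)\Big).
\]
Since $d\ge3$, this is integrable if $\kappa^2>5/8$. The matrices $R_s$ and $Y_0$, and hence $\kappa$, are defined and continuous in $A$ on the whole set $0<a_{12}a_{21}<1$. This set contains $(\Lambda_{st}/\Lambda_{ss})$. At that matrix the $R_s$ are isometries and $Y_0$ is skew for the chosen inner product, so $\kappa=1$. Thus $\kappa^2>5/8$ in a neighbourhood that depends only on $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
We use the following consequence of Herman's last geometric theorem \citep{fk}. Let $T$ be a $C^\infty$ area preserving diffeomorphism of the plane, with a fixed point at which the eigenvalues $z,\bar z$ have modulus one and satisfy \eqref{e:dio}. Then the fixed point is stable: each of its neighbourhoods contains all the images $T^kU$, $k\ge0$, of some smaller neighbourhood $U$.

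Each $R_s$ is a smooth involution with Jacobian determinant $-1$ that fixes $x^*$. The derivative of $T=R_1\circ R_2$ at $x^*$ has trace $4\mu_1'(x_2^*)\mu_2'(x_1^*)-2$, so the theorem applies. Hence there is an open $U\ni x^*$ such that $U'=\bigcup_{k\ge0}T^kU$ is bounded. Since $TU'\subset U'$ and $T$ preserves area, $TU'=U'$ up to a null set. Up to null sets, then, $R_1R_2U'=U'$ and $R_1U'=R_2U'$. The set $U'\cup R_2U'$ is bounded, has positive measure, and is invariant under $R_1$ and $R_2$. Its indicator is a nonconstant element of $\cH$, and Theorem~\ref{t:lower} applies.
\end{proof}

\subsection{Gaussian targets}

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
Use the standard normal vector $y=\Lambda^{1/2}(x-m)$. Coordinate $s$ becomes the direction of the unit vector $v_s=\Lambda^{1/2}e_s/\sqrt{\Lambda_{ss}}$. The $v_s$ form a basis with Gram matrix $(\Lambda_{st}/\sqrt{\Lambda_{ss}\Lambda_{tt}})$, so $\sum_sv_sv_s\T$ has smallest eigenvalue $\delta$. Write $p_s=v_sv_s\T$. The operator $E_s$ is conditional expectation given $(I-p_s)y$.

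Part (i): The antithetic maps are $R_s=I-2p_s$. The Hermite expansion identifies $h\in L_0^2(\pi)$ with a sequence of symmetric tensors $H_k\in(\R^d)^{\otimes k}$, $k\ge1$, with $\|h\|^2=\sum_k|H_k|^2$. Composition with $R_s$ acts on $H_k$ as $R_s^{\otimes k}$, and $E_s$ acts as $(I-p_s)^{\otimes k}$ \citep[Chapter~4]{janson}. Regard $H_k$ as a $d\times d^{k-1}$ matrix, and put $\Theta=\sum_kH_kH_k\T$. This matrix is positive semidefinite and has trace $\|h\|^2$. Projecting all factors of a tensor leaves no more of its norm than projecting only the first. Therefore
\begin{equation}\label{e:theta}
\cE(h)=\sum_{s,k}\big(|H_k|^2-|(I-p_s)^{\otimes k}H_k|^2\big)\ge\sum_{s,k}|v_s\T H_k|^2=\sum_sv_s\T\Theta v_s.
\end{equation}
The right side is at least $\delta\tr\Theta$, so Assumption~\ref{a:mix}(ii) holds with $K=1/\delta$.

If $h\in\cH$, then $R_s^{\otimes k}H_k=H_k$ for all $k$, and so $R_s\Theta R_s=\Theta$. It follows that each $v_s$ is an eigenvector of $\Theta$, with eigenvalue $v_s\T\Theta v_s$. The $v_s$ form a basis, so the right side of \eqref{e:theta} equals $\tr\Theta$. We conclude that
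\[
\Var_\pi(h)\le\cE(h)\qquad\text{for all }h\in\cH,
\]
however small $\delta$ is. Hence $D(f)\le\Var_\pi(f)$, and Theorem~\ref{t:upper} gives the first claim. The function $f=|y|^2$ lies in $\cH$ and has $\Var_\pi(f)=\cE(f)=2d$, so $D(f)=\Var_\pi(f)$. The second claim follows from Corollary~\ref{c:crit} with $n=N/2$.

Part (ii): Let $\ell$ be a unit eigenvector of $\sum_sv_sv_s\T$ with eigenvalue $\delta$, and let $f=h=\ell\T y$. Then $\Var_\pi(f)=1$ and $\cE_q(h)\le\beta\sum_s(\ell\T v_s)^2=\beta\delta$. Theorem~\ref{t:lower} with $n=N$ gives the result.
\end{proof}

\end{document}
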